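# The Exploding Gradient Problem for Accelerated Optimization Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation through an optimizer, and the analysis of its algorithmic stability, both depend on how its output responds to a small change in the objective. Nesterov's method is known to amplify such changes exponentially on some smooth convex functions. We prove that every accelerated deterministic first-order method does so, however adaptive or nonlinear its updates are. Consider smooth strongly convex functions with condition number $\kappa$, and methods whose sensitivity is at most $\Lambda$ times the worst-case sensitivity of the exact minimizer. The number of gradient evaluations needed to reach relative error $\varepsilon$ is

$$
\Theta\!\left(\sqrt\kappa\,\log\frac1\varepsilon+\frac{\kappa\log^2(1/\varepsilon)}{\log(\Lambda/\varepsilon)}\right),
$$

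with absolute constants. The lower bound assigns a stability function to an arbitrary method and estimates it in the complex plane. The upper bound applies momentum between blocks of gradient steps. On smooth convex functions, the best rate compatible with sensitivity $N^C$, for any fixed $C>1$, is $\Theta(1/(N\log N))$ after $N$ evaluations.

> Many learning systems contain an optimizer as one of their layers and are trained by differentiating through it. Gradient descent is safe to differentiate on convex problems, but it is slow when they are ill-conditioned. Momentum methods are faster, but their derivatives can explode. We show that no deterministic first-order method combines the two advantages in the worst case. Halving the error $m$ times faster than gradient descent requires derivatives that are exponentially large in $m$, and a simple method shows that this is the right order.

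## Introduction

Hyperparameter optimization and meta-learning often compute gradients by backpropagating through the iterations of an inner optimizer [1]. As in a deep network, the resulting products of Jacobians can become very large [2]. Even on quadratics, the Jacobian may move away from its limit before converging. This is called the curse of unrolling [3, 4].

The same sensitivity appears in learning theory. A gradient step on a smooth convex function is nonexpansive, which gives stability and generalization bounds for gradient descent [5]. Chen, Jin and Yu [6] proved that perturbations of Nesterov's method grow at most quadratically on quadratic objectives, and conjectured the same for smooth convex objectives. Attia and Koren [7] disproved the conjecture by constructing objectives on which the growth is exponential. Their result is the closest predecessor of ours. Its proof is tailored to Nesterov's iteration.

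For a perturbation of a size fixed in advance, there is a remedy. One can regularize the problem and solve it to a precision comparable to that size. This gives nearly optimal rates together with uniform stability [8] or reproducibility [9]. These guarantees do not control smaller perturbations, so they do not bound the derivative. In the other direction, the general tradeoffs of [6, 10] force only polynomial growth of errors. These results leave open whether some accelerated method has a polynomially bounded derivative.

We show that none does, and we determine the whole tradeoff between speed and sensitivity. The lower bound covers line searches, adaptive restarts, quasi-Newton updates, coordinatewise rules and learned optimizers. It assumes neither that the updates are continuous nor that the iterates stay in the span of past gradients.

Several ingredients have precedents. Stability functions with a separate variable for each stage come from Runge–Kutta theory [11]. Fronk and Petzold [12] use a complex-analytic estimate of the stability function to constrain the parameter sensitivities of all A-stable integrators at once. Our estimate is a two-constants inequality, of the kind used for polynomials with bounded coefficients [13] and for estimating unseen species [14]. Hiding directions by a random rotation is standard in oracle complexity [15, 16]. The main new step is a reduction showing that an arbitrary method is at least as sensitive as a linear method extracted from one of its runs.

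## Background

We normalize the smoothness constant to one. Let $\mathcal F_\mu$ be the class of $C^\infty$ functions on $\mathbb R^d$, in all dimensions $d$, with $\mu I\preceq\nabla^2f\preceq I$. Unless stated otherwise, $\kappa=1/\mu$ is finite and at least $2$. The minimizer of $f$ is $x^*(f)$. Norms are Euclidean or operator norms.

A *method with $N$ queries* consists of arbitrary Borel maps $A_0,\dots,A_N$ in each dimension. It computes

$$
x_k=A_k\big(f(x_0),\nabla f(x_0),\dots,f(x_{k-1}),\nabla f(x_{k-1})\big)
$$

and outputs $A(f)=x_N$. Taking the origin as the initial guess, we say that it has *accuracy* $\varepsilon$ if

$$
\|A(f)-x^*(f)\|\le\varepsilon\|x^*(f)\|\qquad\text{for all }f\in\mathcal F_\mu .
$$

Throughout, $0<\varepsilon\le1/2$ and $\ell=\log(1/\varepsilon)$.

The simplest way for an objective to depend on a parameter is through a linear tilt. Write $f+\theta$ for $x\mapsto f(x)+\langle\theta,x\rangle$. The *sensitivity* of $A$ is

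$$
B(A)=\sup_{f\in\mathcal F_\mu,\ \theta\ne0}\frac{\|A(f+\theta)-A(f)\|}{\|\theta\|}.
$$

When the updates are continuously differentiable, this is the worst-case norm of the Jacobian obtained by backpropagating through the method.

## Exact Sensitivity of the Minimizer

The derivative of $x^*(f+\theta)$ with respect to $\theta$ is minus the inverse Hessian at the minimizer. Its worst-case norm is $1/\mu$. We therefore call $\mu B(A)$ the *amplification* of $A$.

Gradient descent with unit step has amplification at most one. Indeed, suppose that $\|\nabla f-\nabla\tilde f\|\le\delta$ everywhere. The two runs from the origin satisfy

$$
\|x_{k+1}-\tilde x_{k+1}\|\le(1-\mu)\|x_k-\tilde x_k\|+\delta,\tag{1}
$$

so they remain within $\delta/\mu$ of each other. This method reaches accuracy $\varepsilon$ with $\lceil\kappa\ell\rceil$ queries. Without a constraint on amplification, the optimal number is of order $\sqrt\kappa\,\ell$ [17, 18].

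## Growth of Stability Functions

The mechanism is easiest to see for a one-dimensional method with fixed coefficients, $x_k=\sum_{j<k}a_{kj}f'(x_j)$. Its derivatives with respect to the tilt satisfy

$$
y_k=\sum_{j<k}a_{kj}\big(f''(x_j)y_j+1\big).
$$

Thus $y_N$ is affine in each curvature $f''(x_j)$. Curvatures at distinct points can be changed independently without changing the run, so bounded sensitivity bounds this function on a cube. Its values on the diagonal of the cube determine the *stability function*, the factor by which the method multiplies the error on a quadratic.

A bound on the cube extends to complex points of the diagonal. Suppose that $\Phi$ is affine in each of $n$ variables and $|\Phi|\le B$ on $[0,1]^n$. With $|\omega|$ the number of ones in $\omega$, interpolation at the vertices gives, for all $t\in\mathbb C$,

$$
|\Phi(t,\dots,t)|=\Big|\sum_{\omega\in\{0,1\}^n}\Phi(\omega)\,t^{|\omega|}(1-t)^{n-|\omega|}\Big|\le B\big(|t|+|1-t|\big)^n.\tag{2}
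$$

The next lemma limits how quickly a stability function with such growth can fall from the value one.

### Lemma 1 (Decay of a Stability Function)

For $\tau>0$ and $q\ge2$, there is a probability measure $\nu$ on $[0,1]$, with infinite support, that has the following property. Suppose that a polynomial $R$ satisfies

$$
R(-\tau)=1,\qquad \int|R|^2\,d\nu\le\varepsilon,\qquad |R(t)|\le1+B|t+\tau|\big(|t|+|1-t|\big)^n\quad(t\in\mathbb C).
$$

Then

$$
\frac{(q-1)\ell}{2}\le2+\log(1+2B\tau q^2)+2(n+1)\min\{\tau q^2,\sqrt\tau\,q\}.\tag{3}
$$

### Proof

Define $y_0>0$ by $\sinh^2y_0=\tau$, and set $H=qy_0\le q\sqrt\tau$. The function

$$
G(w)=\frac{R(\sin^2w)}{(1-iw/H)^2}
$$

is holomorphic and bounded on the strip $0\le\operatorname{Im}w\le H$. Harmonic measure at $iy_0$ gives mass $1/q$ to the upper boundary. Normalize its restriction to the real axis, and let $\nu$ be the image of that probability measure under $\sin^2$. Since harmonic measure has a density, $\nu$ has infinite support.

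On the upper boundary, let $w=x+iH$ and $t=\sin^2w$. Then

$$
|t|+|1-t|=\cosh2H,\qquad \tau\le|t|=\sin^2x+\sinh^2H\le(x^2+H^2)\cosh2H.
$$

The denominator of $G$ has modulus $4+x^2/H^2$ there. Hence

$$
|G(w)|\le(1+2BH^2)(\cosh2H)^{n+1}.
$$

On the real axis, $|G(x)|\le|R(\sin^2x)|$. By Jensen's inequality, the normalized average of $\log|G|$ on that boundary is at most $-\ell/2$.

Finally, $|G(iy_0)|=(1+1/q)^{-2}\ge e^{-2/q}$. Subharmonicity of $\log|G|$ now gives

$$
-\frac2q\le-\Big(1-\frac1q\Big)\frac\ell2+\frac1q\Big[\log(1+2BH^2)+(n+1)\log\cosh2H\Big].
$$

Multiply by $q$ and use $\log\cosh2H\le2\min\{H^2,H\}$. ∎

## Universal Lower Bound on the Amplification

### Theorem 1 (Lower Bound for All Deterministic First-Order Methods)

Let $\Lambda\ge1$. If a method with $N$ queries has accuracy $\varepsilon$ and amplification at most $\Lambda$ on $\mathcal F_\mu$, then

$$
N+2\ge\max\left\{\frac{\sqrt\kappa\,\ell}{18},\ \frac{\kappa\ell^2}{4000\,(\ell+\log\Lambda)}\right\}.
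$$

The proof modifies objectives locally, using the following fact.

### Lemma 2 (Gluing)

For every $\eta>0$, there are $T>1$ and a smooth $\chi:[0,\infty)\to[0,1]$ such that $\chi=1$ on $[0,1]$, $\chi=0$ on $[T,\infty)$, and $|s\chi'(s)|,|s^2\chi''(s)|\le\eta$.

Let $h_{\rm in}$ and $h_{\rm out}$ be smooth functions with Hessian norms at most $\sigma\le1/2$. Suppose that their values and gradients agree on an affine subspace $M$, possibly a point. For $r>0$, set $\phi=\chi(\operatorname{dist}(\cdot,M)/r)$. Then $\phi h_{\rm in}+(1-\phi)h_{\rm out}$ has Hessian norm at most $\sigma+3\eta$.

### Proof of Lemma 2

Take $\chi(s)=\chi_0(\log s/\log T)$, with $\chi_0$ a fixed smooth step and $T$ large. Put $D=\operatorname{dist}(\cdot,M)$ and $u=h_{\rm in}-h_{\rm out}$. Then

$$
|u|\le D^2/2,\qquad\|\nabla u\|\le D,\qquad\|\nabla\phi\|\le\eta/D,\qquad\|\nabla^2\phi\|\le\eta/D^2.
$$

The glued Hessian is a convex combination of the two Hessians, plus $\nabla\phi\nabla u^\top+\nabla u\nabla\phi^\top+u\nabla^2\phi$. The added terms have norm at most $3\eta$. ∎

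To *flatten* $h$ at $p$ means to glue its affine Taylor polynomial at $p$, on the inside, to $h$ on the outside. The result is affine near $p$ and has the same value and gradient at $p$. This can be done within an arbitrarily small ball, with an arbitrarily small increase in the Hessian bound. The gradient changes by at most the radius of the ball.

### Proof of Theorem 1

Set

$$
B=\frac\Lambda\mu,\qquad c=\frac{1+\mu}2,\qquad\rho_1=\frac{1-\mu}2-\frac\mu8,\qquad\rho_2=\frac{1-\mu}2-\frac\mu4.
$$

Call a smooth function $h$ *admissible* if $\sup\|\nabla^2h\|<\rho_1$. Fix the cutoff $\chi$ and the number $T$ given by Lemma 2 for $\eta=\mu/48$. Gluings that do not display $\chi$ use a cutoff slow enough to preserve admissibility.

**Step 1. Bounding the queries.** For admissible $h$ on $\mathbb R^d$, let $a_h$ be its affine Taylor polynomial at the origin, and define

$$
f^h(x)=\frac c2\|x\|^2+\chi(\|x\|/2)\,h(x)+\big(1-\chi(\|x\|/2)\big)a_h(x).
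$$

Lemma 2 gives $f^h\in\mathcal F_\mu$.

Define a method $\tilde A$ with oracle access to $h$. It first queries the origin and then simulates $A$ on $f^h$. A query outside the ball of radius $2T$ can be answered from $a_h$, so it is replaced by a dummy query at the origin. The output is projected onto the same ball.

Thus $\tilde A$ makes $n=N+1$ queries, and all of its points have norm at most $2T$, whatever answers it receives. Since $f^{h+\theta}=f^h+\theta$,

$$
\|\tilde A(h+\theta)-\tilde A(h)\|\le B\|\theta\|.\tag{4}
$$

Let $x^h$ minimize $c\|x\|^2/2+h(x)$. If $\|x^h\|<2$, it also minimizes $f^h$, and

$$
\|\tilde A(h)-x^h\|\le\varepsilon\|x^h\|.\tag{5}
$$

**Step 2. Runs in high dimension.** Put $m=n+2$ and $E=E_0\oplus V$, where $E_0$ and $V$ are copies of $\mathbb R^m$. We write points of $E$ as $(x,y)$. Functions on $E_0$ are extended to be independent of $y$.

Let $U:E\to\mathbb R^d$ be a uniformly random linear isometry. For admissible $h$ on $E$, run $\tilde A$ on $h\circ U^\top$. Let $X_0,\dots,X_n\in E$ be the images of its queries and output under $U^\top$. Call $(p_0,\dots,p_k)$ *attainable for $h$* if

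$$
\limsup_{d\to\infty}\ \Pr\Big(\max_{j\le k}\|X_j-p_j\|<\xi\Big)>0\qquad\text{for every }\xi>0.
$$

We need four properties.

*(a) Attainability of $(p_0,\dots,p_k)$ depends only on $h$ near $p_0,\dots,p_{k-1}$.* If two functions agree near these points, the corresponding events coincide for small $\xi$, by induction on the queries.

*(b) For $k\le n$, every attainable $(p_0,\dots,p_{k-1})$ has an attainable extension by a point $p_k$.* Otherwise, each $p_k$ in the closed ball of radius $2T$ has a tolerance for which the probability tends to zero. Take a finite subcover of that ball and the smallest of its tolerances. A union bound contradicts the attainability of the shorter sequence.

*(c) If $(p_0,\dots,p_k)$ is attainable and $h$ is affine near $p_j$ with gradient $g_j$ for every $j<k$, then $p_k\in W:=\operatorname{span}\{g_j:j<k\}$.*

To see this, let $z\in\mathbb R^d$ be a Borel function of $U|_W$ with $\|z\|\le2T$. For a unit vector $v\perp W$, the conditional law of $Uv$ given $U|_W$ is uniform on the unit sphere of $(UW)^\perp$. Hence

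$$
\mathbb E\operatorname{dist}(U^\top z,W)^2\le\frac{4T^2\dim E}{d-\dim E}\longrightarrow0.\tag{6}
$$

When $X_j$ is close enough to $p_j$, the answer to the query $x_j$ consists of the value $h(p_j)+\langle Ug_j,x_j\rangle-\langle g_j,p_j\rangle$ and the gradient $Ug_j$. Feeding these answers to $\tilde A$ recursively defines a Borel function $z$ of $U|_W$. For small $\xi$, it equals $x_k$ on the event that defines attainability. By (6), $p_k\in W$.

*(d) If $h(x,y)=h(x,0)$ on a slab $\|y\|<r$, then the $V$-component of $X_n$ tends to zero in probability.* The run on $(x,y)\mapsto h(x,0)$ depends only on $U|_{E_0}$. By (6) with $W=E_0$, the $V$-components of all its points tend to zero in probability. With probability tending to one, that run stays in the slab and coincides with the run on $h$.

**Step 3. A nearly quadratic objective.** Set

$$
\tau=\frac{c-\rho_2}{2\rho_2}\le5\mu,\qquad q=100\Big(1+\frac{\log\Lambda}\ell\Big),
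$$

and take $\nu$ from Lemma 1. Let $t_i\in[0,1]$ and $w_i>0$ be the nodes and weights of its $m$-point Gauss quadrature. This rule is exact through degree $2n+3$. On $E_0$, define

$$
S=\operatorname{diag}\big(\rho_2(2t_i-1)\big),\qquad\bar x=(\sqrt{w_i})_{i\le m},\qquad b=-(cI+S)\bar x,
$$

$$
h_0(x)=\langle b,x\rangle+\tfrac12\big(1-\chi(2T\|x\|)\big)\langle Sx,x\rangle.
$$

We have $\|\bar x\|=1$ and $0<\|b\|\le1$. The function $h_0$ is admissible by Lemma 2, is affine near the origin, and satisfies $x^{h_0}=\bar x$. Differentiation gives scalars $\alpha(x)\in[0,1]$ and $|\beta(x)|\le\mu/48$ such that

$$
\nabla h_0(x)=b+\big(\alpha(x)S+\beta(x)I\big)x.\tag{7}
$$

Fix $0<\zeta\le\mu/48$ so small that

$$
\varepsilon(1+\zeta/\mu)+\zeta/\mu+nB\zeta/\rho_1\le\sqrt\varepsilon.\tag{8}
$$

Starting with $h_0$ and $p_0=0$, extend the attainable sequence one point at a time by (b). Each new point $p_k$ lies in $E_0$ by (c). If $k<n$ and $p_k$ differs from all earlier points, modify the function on $E_0$ within a small ball around $p_k$ whose closure avoids those points:

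1. Flatten it at $p_k$.
2. Add a small linear function times a bump equal to one near $p_k$, so that the gradient at $p_k$ is outside the span of the earlier gradients. This is possible because $m>n$.

By (a), the sequence remains attainable. Each modification is supported away from the origin. It can therefore be chosen to preserve admissibility and to change the gradient at every $x$ by at most $\zeta\|x\|/n$.

We obtain an admissible $h$ and an attainable sequence $(p_0,\dots,p_n)$, with $h$ affine near $p_0,\dots,p_{n-1}$ and

$$
\|\nabla h(x)-\nabla h_0(x)\|\le\zeta\|x\|.\tag{9}
$$

Delete repetitions among $p_0,\dots,p_{n-1}$ and renumber. This can only decrease $n$, which strengthens the estimates below, so we keep the same letter. Statements about attainability refer to the sequence with its repetitions restored.

The vectors $g_k=\nabla h(p_k)$, $k<n$, are now linearly independent. By (c), there are scalars $a_{kj}$ with

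$$
p_k=\sum_{j<k}a_{kj}g_j\qquad(0\le k\le n).\tag{10}
$$

**Step 4. The linear method inherits the sensitivity bound.** For symmetric $m\times m$ matrices $S_0,\dots,S_{n-1}$, define

$$
Y_k=\sum_{j<k}a_{kj}(S_jY_j+I),\qquad K(S_0,\dots,S_{n-1})=Y_n.
$$

The map $K$ is affine in each argument. We claim that

$$
\|K(S_0,\dots,S_{n-1})\|\le B\qquad\text{whenever all }\|S_j\|\le\rho_1.\tag{11}
$$

Fix a unit vector $v\in V$, and put $y_k=Y_kv$. We must show that $\|y_n\|\le B$.

For $1\le k<n$, the vector $y_k$ is a nonzero polynomial in the entries of the $S_j$. Indeed, $p_k\ne0$, so there is a largest $j$ with $a_{kj}\ne0$. If $j=0$, then $y_k=a_{k0}v$. Otherwise, the only term involving $S_j$ is $a_{kj}S_jy_j$, which is nonzero by induction. By continuity, we may therefore assume that all $\|S_j\|<\rho_1$ and that $y_1,\dots,y_{n-1}$ are nonzero.

Linear independence gives a linear map $Z:E_0\to V$ with $Zg_k=S_ky_k+v$ for $k<n$. By (10), $Zp_k=y_k$ for $k\le n$. Let $\Omega(x,y)=(-Z^\top y,Zx)$, and consider the rotation $Q=\exp(\delta\Omega)$ of $E$. As $\delta\downarrow0$,

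$$
Qp_k=(p_k,\delta y_k)+O(\delta^2),\qquad Qg_k=\big(g_k,\delta(S_ky_k+v)\big)+O(\delta^2).\tag{12}
$$

Let $\theta$ be the $V$-component of $Qg_0$. Since $y_0=0$, we have $\theta=\delta v+O(\delta^2)$.

For each small $\delta$, we construct an admissible $F$ on $E$ with two properties:

- **(i)** $F(x,y)=F(x,0)$ on some slab $\|y\|<r$.
- **(ii)** $F+\theta$ agrees with $h\circ Q^{-1}$ near $Qp_k$ for every $k<n$.

Choose disjoint balls around the points $(p_k,0)$ on which $h$ is affine. Within the $k$th ball, glue $\frac12\langle S_ky,y\rangle$ on the inside to zero on the outside, taking $M$ to be the center. Add these functions to $h$. The result $F_0$ is admissible, is independent of $\delta$, and satisfies $\nabla_yF_0(x,0)=0$.

By (12), the value and gradient of $F_0+\theta$ at $Qp_k$ differ from $h(p_k)$ and $Qg_k$ by $O(\delta^2)$. At $Qp_0=0$, the $V$-components of the gradients agree exactly, by the choice of $\theta$.

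Correct the values and the $E_0$-components of the gradients by adding affine functions of $x$, multiplied by fixed, disjointly supported bumps in $x$ that equal one near the respective $p_k$. This changes the Hessian by $O(\delta^2)$.

For $k\ge1$, correct the $V$-component by adding an affine function of $y$ that vanishes at $Qp_k$, multiplied by a rescaled bump of radius $\delta\|y_k\|/2$ that equals one near $Qp_k$. The slope is $O(\delta^2)$, so the Hessian changes by $O(\delta)$. For small $\delta$, these bumps avoid $E_0$ and the other points.

The corrected function $F_1$ is admissible for small $\delta$ and still satisfies $\nabla_yF_1(x,0)=0$. Moreover, $F_1+\theta$ has value $h(p_k)$ and gradient $Qg_k$ at every $Qp_k$, $k<n$.

Apply Lemma 2 with $M=E_0$ to glue $F_1(x,0)$ on the inside to $F_1(x,y)$ on the outside. Use a slab thin enough to avoid $Qp_1,\dots,Qp_{n-1}$. This gives (i). It also makes the function affine near the origin without changing its value or gradient there. Finally, flatten at $Qp_1,\dots,Qp_{n-1}$ in disjoint balls outside the slab. Since $h\circ Q^{-1}$ is affine near each $Qp_k$, the resulting $F$ satisfies (ii).

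We now compare two runs. Because $UQ$ has the same law as $U$, the sequence $(Qp_0,\dots,Qp_n)$ is attainable for $h\circ Q^{-1}$. By (a) and (ii), it is attainable for $F+\theta$. By (d) and (i), the output for $F$ has a $V$-component that tends to zero in probability.

Hence, for every $\xi>0$, there is a single pair $(d,U)$ for which $X_n$ is within $\xi$ of $Qp_n$ in the run on $F+\theta$, and within $\xi$ of $E_0$ in the run on $F$. The two functions on $\mathbb R^d$ differ by the tilt $U\theta$. Applying (4) and letting $\xi\to0$ gives

$$
B\|\theta\|\ge\operatorname{dist}(Qp_n,E_0)=\delta\|y_n\|+O(\delta^2).
$$

Divide by $\delta$ and let $\delta\to0$. This proves (11).

**Step 5. The stability function.** By (7) and (9),

$$
g_k=b+(\alpha_kS+\beta_kI+D_k)p_k,
$$

where $\alpha_k=\alpha(p_k)$, $\beta_k=\beta(p_k)$, and $D_k$ is symmetric with $\|D_k\|\le\zeta$. One can take $D_0=0$ and let each other $D_k$ be a multiple of a Householder reflection. The matrices in parentheses have norm at most $\rho_1$. Induction in (10) gives

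$$
p_n=K\big((\alpha_kS+\beta_kI+D_k)_{k<n}\big)\,b.
$$

Since $K$ is affine in each argument, (11) makes it $(B/\rho_1)$-Lipschitz in each argument on the product of these balls. Thus $p_n$ is within $nB\zeta/\rho_1$ of

$$
\hat p=K\big((\alpha_kS+\beta_kI)_{k<n}\big)\,b.
$$

Strong convexity and (9) give $\|x^h-\bar x\|\le\zeta/\mu$. Inequality (5) holds for every $U$, so attainability gives $\|p_n-x^h\|\le\varepsilon\|x^h\|$. By (8), $\|\hat p-\bar x\|^2\le\varepsilon$.

Define the scalar polynomials $P$ and $R$ by

$$
P(t)\,I=K\Big(\big((\alpha_k\rho_2(2t-1)+\beta_k)I\big)_{k<n}\Big),\qquad R(t)=1+2\rho_2(t+\tau)P(t).
$$

Giving each argument its own variable in $[0,1]$ keeps it in the range of (11). Hence (2) gives $|P(t)|\le B(|t|+|1-t|)^n$ on $\mathbb C$.

The matrices defining $\hat p$ are diagonal, and $b_i=-2\rho_2(t_i+\tau)\sqrt{w_i}$. Therefore $\bar x_i-\hat p_i=R(t_i)\sqrt{w_i}$. Since $\deg R\le n+1$, the quadrature gives

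$$
\int R^2\,d\nu=\|\bar x-\hat p\|^2\le\varepsilon.
$$

Also $R(-\tau)=1$ and $2\rho_2\le1$, so Lemma 1 applies.

It remains to collect constants. Using $B\tau\le5\Lambda$, $q\ge100$, $\ell\ge\log2$ and $\log\Lambda\le q\ell/100$, we have

$$
\frac\ell2+2+\log(1+2B\tau q^2)\le\frac\ell2+5+\log\Lambda+2\log q\le\frac{q\ell}4.
$$

Then (3) yields

$$
N+2\ge n+1\ge\frac\ell8\max\Big\{\frac1{\sqrt\tau},\frac1{\tau q}\Big\}.
$$

Substituting $\tau\le5/\kappa$ and the value of $q$ proves the theorem. ∎

## A Method That Attains the Bound

Gradient steps do not enlarge an existing perturbation, while a momentum step enlarges it by at most a factor of three. We therefore apply momentum only between blocks of gradient steps. The structure is that of accelerated proximal methods [19, 20], and the convergence argument is the usual one for Nesterov's method [18, 21].

Let $G$ denote $J$ gradient steps of unit size. Starting from $x_0=z_0$, put $\gamma_i=2/(i+2)$ and iterate

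$$
y_i=(1-\gamma_i)x_i+\gamma_iz_i,\qquad x_{i+1}=G(y_i),\qquad z_{i+1}=x_i+\frac{x_{i+1}-x_i}{\gamma_i}.\tag{13}
$$

### Theorem 2 (Optimal Tradeoff)

For $\kappa\ge2$, $0<\varepsilon\le1/2$ and $\Lambda\ge1$, the least number of queries of a method with accuracy $\varepsilon$ and amplification at most $\Lambda$ is

$$
\Theta\!\left(\sqrt\kappa\,\ell+\frac{\kappa\ell^2}{\ell+\log\Lambda}\right).
$$

This order is attained by gradient descent or by restarting (13). These methods satisfy the stronger bound $\|A(f)-A(\tilde f)\|\le(\Lambda/\mu)\sup\|\nabla f-\nabla\tilde f\|$ for all $f,\tilde f\in\mathcal F_\mu$.

### Proof

An accurate method makes at least one query, so $N+2\le3N$. The lower bound follows from Theorem 1.

For the upper bound, a gradient step $x^+=x-\nabla f(x)$ on a convex, $1$-smooth function decreases $f$ and satisfies

$$
2\big(f(x^+)-f(u)\big)\le\|x-u\|^2-\|x^+-u\|^2
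$$

for every $u$. Summing over a block gives

$$
2J\big(f(G(y))-f(u)\big)\le\|y-u\|^2-\|G(y)-u\|^2.
$$

Take $y=y_i$ and $u=(1-\gamma_i)x_i+\gamma_ix^*$, and write $\Delta_i=f(x_i)-f(x^*)$. Convexity gives

$$
2J\big(\Delta_{i+1}-(1-\gamma_i)\Delta_i\big)\le\gamma_i^2\big(\|z_i-x^*\|^2-\|z_{i+1}-x^*\|^2\big).
$$

Divide by $\gamma_i^2$ and telescope, using $\gamma_0=1$ and $(1-\gamma_i)/\gamma_i^2\le1/\gamma_{i-1}^2$. We obtain

$$
\Delta_k\le\frac{2\|x_0-x^*\|^2}{Jk^2}.\tag{14}
$$

Now compare two objectives whose gradients differ by at most $\delta$. By (1) with $\mu=0$, a block increases the distance between the runs by at most $J\delta$. Also $y_0=x_0$, and $y_i=x_i+\frac{i-1}{i+2}(x_i-x_{i-1})$ for $i\ge1$. The largest distance $d_i$ between corresponding block outputs up to block $i$ therefore satisfies $d_{i+1}\le3d_i+J\delta$, including across restarts. Hence

$$
d_i\le J\delta\,(3^i-1)/2.\tag{15}
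$$

If $\log\Lambda<16\ell$, gradient descent already has the required number of queries. Otherwise, set

$$
k=\Big\lfloor\min\Big\{4\sqrt\kappa,\frac{\log\Lambda}{4\ell}\Big\}\Big\rfloor\ge4,\qquad J=\Big\lceil\frac{16\kappa}{k^2}\Big\rceil\le\frac{32\kappa}{k^2}.
$$

By (14) and strong convexity, $k$ blocks halve the distance to $x^*$. Run $\lceil\log_2(1/\varepsilon)\rceil\le3\ell$ such epochs, starting each from the preceding output.

Since $\mu J\le2$, inequality (15) bounds the change in the output by $3^{3k\ell}\delta/\mu\le\Lambda\delta/\mu$. The number of queries is at most

$$
3\ell kJ\le\frac{96\kappa\ell}k=O\Big(\sqrt\kappa\,\ell+\frac{\kappa\ell^2}{\log\Lambda}\Big).
$$

Because $\log\Lambda\ge16\ell$, this is the claimed order. ∎

## Consequences for Unrolling and Algorithmic Stability

Table 1 gives the cost of halving the initial error.

| Permitted amplification $\Lambda$ | Optimal number of queries |
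|---|---|
| Constant | $\Theta(\kappa)$ |
| $\kappa^C$, with $C>0$ fixed | $\Theta(\kappa/\log\kappa)$ |
| $\exp(\kappa^a)$, with $0<a<1/2$ | $\Theta(\kappa^{1-a})$ |
| At least $\exp(\sqrt\kappa)$ | $\Theta(\sqrt\kappa)$ |

*Table 1. Theorem 2 at $\varepsilon=1/2$.*

At any accuracy, an accelerated method has $N\le C\sqrt\kappa\,\ell$ for a constant $C$. Theorem 1 then gives

$$
\log\Lambda\ge\frac{\kappa\ell^2}{12000N}-\ell\ge\Big(\frac1{12000C^2}-\frac{54}{\sqrt\kappa}\Big)N.
$$

For large $\kappa$, its amplification is therefore exponential in the number of queries.

The tradeoff also holds without strong convexity. Define sensitivity on $\mathcal F_0$ as before. Say that a method has *rate* $r>0$ if $f(A(f))-f(x^*)\le r\|x^*\|^2$ whenever $f\in\mathcal F_0$ has a minimizer $x^*$.

### Corollary (Smooth Convex Functions)

For $B\ge N\ge1$, the best rate of a method with $N$ queries and sensitivity at most $B$ is

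$$
\Theta\!\left(\frac1{N\min\{N,\log(2B/N)\}}\right).
$$

### Proof

The lower bound is immediate if $r>1/(16N)$. Otherwise, take $\mu=8r\le1/2$. On $\mathcal F_\mu$, the method has accuracy $1/2$ and amplification at most $B/N$. Theorem 1 gives both $r=\Omega(N^{-2})$ and $r=\Omega(1/(N\log(2B/N)))$.

For the upper bound, run $k=\min\{N,1+\lfloor\log_3(B/N)\rfloor\}$ blocks of (13), with $J=\lfloor N/k\rfloor$. By (14), the rate is at most $4/(Nk)$. By (15), the sensitivity is at most $3^{k-1}N\le B$. ∎

This also applies to stability under replacement of a training example. Consider losses $f(x)+\langle z,x\rangle$ with $f\in\mathcal F_0$ and $\|z\|\le1$. Let a method query their empirical average without being told the sample size $s$. Suppose that, for every $f$ and $s$, replacing one example moves its output by at most $B/s$.

Any tilt with $\|\theta\|\le1$ can be produced from an all-zero sample by replacing $\lceil s\|\theta\|\rceil$ examples. Letting $s\to\infty$, and splitting larger tilts into pieces, shows that the sensitivity is at most $B$. A rate of $O(N^{-2})$ therefore forces $B\ge e^{\Omega(N)}$. In this setting, a polynomially stable accelerated method must use information about the size of the perturbation.

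## Discussion

Exponential sensitivity is a necessary cost of acceleration for deterministic first-order methods. Each factor of two in accuracy, obtained $m$ times faster than by gradient descent, adds order $m$ to the logarithm of the amplification. This holds from a sufficiently large constant $m$ up to the largest possible speedup, of order $\sqrt\kappa$. The block length in (13) moves through the whole range.

The result concerns the derivative of the method's own output. Implicit differentiation and truncated backpropagation compute different quantities and are not subject to it.

The lower bound is also a worst-case statement. It places no limit on the dimension or on the third derivatives of the objective, and the amplified perturbation may be very small. We do not know the optimal tradeoff when the third derivatives and the initial distance are both bounded, or for randomized methods whose sensitivity is measured in expectation.

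## References

1. D. Maclaurin, D. Duvenaud and R. Adams. Gradient-based hyperparameter optimization through reversible learning. ICML, 2015.
2. L. Metz, N. Maheswaranathan, J. Nixon, C. D. Freeman and J. Sohl-Dickstein. Understanding and correcting pathologies in the training of learned optimizers. ICML, 2019.
3. D. Scieur, Q. Bertrand, G. Gidel and F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. NeurIPS, 2022.
4. S. Mehmood, F. Knoll and P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.
5. M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
6. Y. Chen, C. Jin and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv preprint, 2018.
7. A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
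8. A. Attia and T. Koren. Uniform stability for first-order empirical risk minimization. COLT, 2022.
9. L. Zhang, J. Yang, A. Karbasi and N. He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. NeurIPS, 2023.
10. O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.
11. K. Burrage and J. C. Butcher. Stability criteria for implicit Runge–Kutta methods. *SIAM Journal on Numerical Analysis*, 1979.
12. C. Fronk and L. Petzold. The vanishing gradient problem for stiff neural differential equations. arXiv preprint, 2025.
13. P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, 1999.
14. Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv preprint, 2019.
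15. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
16. Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
17. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
18. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
19. O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 1992.
20. H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
21. A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.
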